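# REGULAR BELLMAN FLOWS WITH INDEPENDENT INCREMENTS SOLVE STOCHASTIC HJB EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buckdahn and Ma showed that the value of a pathwise stochastic control problem obeys a Bellman principle and solves a stochastic Hamilton–Jacobi–Bellman (HJB) equation whose noise is an uncontrolled transport term. We derive the form of this equation from the Bellman principle itself. We consider a flow of random order-preserving operators that commute with constants and have stationary independent increments. No state equation or driving noise is given. We assume short-time moment bounds on smooth data, a local generator for the mean, and a smooth infinitesimal covariance. If the operators are concave, we construct Brownian motions from the flow and prove that every trajectory is a stochastic viscosity solution of an HJB equation whose noise is affine in the gradient. Without concavity, under one more regularity condition, we obtain the fully nonlinear equations of Lions and Souganidis. For a class of equations with finitely many noises and bounded regular coefficients, the assumptions are also necessary. Under homogeneity and further regularity of the coefficients, a concave flow is the value of a Buckdahn–Ma control problem. The main step passes from consistency in the mean to the pathwise viscosity inequalities, an implication that fails for discrete schemes.

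**Key words.** pathwise stochastic control, Bellman principle, monotone flows, independent increments, stochastic viscosity solutions

**AMS subject classifications.** 60H15, 49L25, 93E20, 47H20

## 1. Introduction.

Consider an investor whose state is driven by two independent Brownian motions,

$$dX_r=b(X_r,\alpha_r)dr+\sigma(X_r,\alpha_r)dW_r+\sum_j\theta_j(X_r)\circ d\widehat B^j_r,\qquad X_s=x.\tag{1.1}$$

The investor knows the whole path of $\widehat B$ and chooses among strategies $\alpha$ adapted to $W$. The value of this *pathwise control problem* is

$$V(s,x)=\operatorname*{essinf}_{\alpha}E\{g(X_T)\,|\,\mathcal F^{\widehat B}_T\}.\tag{1.2}$$

Buckdahn and Ma [8] established a Bellman principle for $V$. They deduced, as Lions and Souganidis [20] had predicted, that $u(t,x)=V(T-t,x)$ solves an equation

$$du=F(x,Du,D^2u)\,dt+\sum_jH_j(x,Du)\circ dB^j_t,\tag{1.3}$$

where $B$ is the time reversal of $\widehat B$ and $H_j(x,p)=\theta_j(x)\cdot p$.

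In (1.1) the investor cannot choose the exposure to the very noise that he or she knows. If $\theta$ depends on $\alpha$, the problem degenerates already in simple examples [10]. Allan and Cohen [1] avoid this by penalizing irregular controls and enlarging the state. One may therefore ask whether (1.1) is just one convenient model. Could another formulation obey the Bellman principle and lead to a different kind of equation, or to no equation at all?

We answer this question for flows that satisfy short-time moment conditions like those in Kolmogorov's definition of a diffusion. We discard the state equation and keep the random operators $S_{s,t}$ that map the value with time-to-go $s$ to the value with time-to-go $t$. They preserve order, commute with constants, have stationary independent increments, and satisfy $S_{r,t}=S_{s,t}\circ S_{r,s}$. In a minimization problem they are also concave. Our assumptions are moment bounds on smooth data (H1), a local generator for the *mean* (H2), a second-difference condition that is automatic for concave flows (H3), and smoothness of the infinitesimal covariance (H4). The results are as follows.

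* Under (H1), the flow contains a Brownian field, which depends on the datum only through its gradient. If the flow is concave, this dependence is affine (Theorem 3.3). In this sense no formulation obeying (H1) lets the control act on the known noise.
* Under (H1)–(H4), every trajectory is a stochastic viscosity solution of (1.3), with $F$ deterministic and degenerate elliptic (Theorem 6.2). This is the main result. For concave flows the equation is of HJB type (Corollary 6.4).
* Conversely, (H1)–(H4) hold for every flow of solutions of (1.3) with finitely many noises, provided that the $H_j$ are smooth, $H_j(x,0)=0$, and $F$ is locally Lipschitz, with bounds uniform in $x$ (Theorem 6.3).
* A concave, positively homogeneous flow satisfying these assumptions is the value of a problem (1.1)–(1.2), provided that it has finitely many noise fields $\theta_j\in C_b^\infty$ and that $F$ is Lipschitz in $x$ and either uniformly elliptic or of first order (Theorem 6.5).

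Earlier work on (1.3) starts from a given equation or a given controlled system. This includes the theory of pathwise solutions [9, 20, 23] and the recent rough path treatments of (1.2) and related problems [4, 11]. Characterizations of the present kind are known in two special situations. For *deterministic* monotone semigroups they are due to Lions and Nisio [19], Alvarez, Guichard, Lions, and Morel [2], and Biton [7]. For *linear* random operators induced by flows of maps they are due to Baxendale [6] and Kunita [15]; see Le Jan and Raimond [18] for flows of kernels. We know of no earlier characterization of flows that are both random and nonlinear.

In the deterministic case one applies monotonicity and consistency at the point where a test function touches the solution, as Barles and Souganidis [5] do. Seeger [22] extends that argument to schemes that are consistent path by path. Here we know only the mean of one step at a deterministic point, whereas the contact point depends on the whole realization. Moreover, once the Brownian part is removed, the fluctuations are a priori as large as the drift that we want to identify. For discrete schemes they can change the limit, as the appendix shows.

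To overcome this we tilt the test function by linear functions, an idea taken from Jensen [13], and study the resulting maximum as a function of time and tilt. Minty's parametrization [21] shows that its upward variation in time is absolutely continuous. A parabolic Aleksandrov argument, in the spirit of Krylov [14], shows that the contact point follows a stochastic characteristic. Finally, a Gaussian shift removes the dependence of the contact point on the next step of the flow.

Section 2 gives the assumptions, section 3 constructs the noise, and section 4 introduces the stochastic characteristics. The central estimates are in section 5. The equations are derived in section 6.

## 2. Problem formulation and preliminaries.

Let $(\Omega,\mathcal F,P)$ carry a complete filtration $\{\mathcal F_t\}$, and let $\|\cdot\|_q$ be the norm of $L^q(\Omega)$. We write $\mathbb B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^n$, and $\mathbb S^n$ for the symmetric matrices. The space of bounded uniformly continuous functions on $\mathbb R^n$ is denoted by $BUC$. Put $|\varphi|_k=\sum_{i\le k}\sup|D^i\varphi|$ and

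$$\mathcal D=C_c^\infty(\mathbb R^n)+\mathbb R,\qquad \mathcal D_L=\{\varphi\in\mathcal D:|\varphi|_3\le L\}.$$

Fix $\rho\in\mathcal D$ with $\rho(x)=|x|^2$ on $\mathbb B_1$ and $\rho\ge1$ elsewhere, and set $\rho_x=\rho(\cdot-x)$.

**DEFINITION 2.1.** *A* monotone flow *is a family of maps $S_{s,t}(\omega):BUC\to BUC$, $0\le s\le t$, with the following properties.*

(i) *If $g\le g'$, then $S_{s,t}g\le S_{s,t}g'$. For constants $c$, $S_{s,t}(g+c)=S_{s,t}g+c$.*

(ii) *(Bellman principle.) $S_{t,t}$ is the identity, and $S_{r,t}=S_{s,t}\circ S_{r,s}$ a.s. for each $r\le s\le t$.*

(iii) *$S_{s,t}g(x)$ is $\mathcal F_t$-measurable. For each $r$, the family $\{S_{r+s,r+t}g(x)\}_{s,t,g,x}$ is independent of $\mathcal F_r$, and its law does not depend on $r$.*

(iv) *Each* trajectory *$u(t,x)=S_{0,t}g(x)$ is a.s. continuous, and bounded on $[0,T]\times\mathbb R^n$ for all $T$.*

*A* Bellman flow *is a monotone flow for which every map $g\mapsto S_{s,t}g(x)$ is concave.*

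By (i), $S_{s,t}$ is nonexpansive in the sup norm. Since $\mathcal D$ is separable, estimates on $S_{t,t+h}\varphi(x)$ for deterministic $(\varphi,x)\in\mathcal D\times\mathbb R^n$ remain valid, conditionally on $\mathcal F_t$, for $\mathcal F_t$-measurable $(\varphi,x)$. We use this without further comment.

Write $\Delta_{s,t}\varphi=S_{s,t}\varphi-\varphi$ and $\Delta_h=\Delta_{0,h}$. Our assumptions are the following.

**(H1)** For each $L$ there are constants $C_L$ and $C_{L,q}$, $q<\infty$, and a function $\varepsilon_L:(0,1]\to(0,1]$ with $\varepsilon_L(0+)=0$, such that the following holds. For $\varphi\in\mathcal D_L$ and $h\le1$ there is a random variable $\xi$, with $\|\xi\|_q\le C_{L,q}$ for all $q$, such that for all $x,x'$,

$$|E\Delta_h\varphi(x)|\le C_Lh,\qquad|\Delta_h\varphi(x)|\le\xi\sqrt h,$$
$$|\Delta_h\varphi(x)-\Delta_h\varphi(x')|\le\xi\big(\sqrt h\,|x-x'|+h\,\varepsilon_L(h)\big).$$

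**(H2)** There are a sequence $h_k\downarrow0$ and a continuous function $G$ on $\mathbb R^n\times\mathbb R^n\times\mathbb S^n$ such that, for each $\varphi\in\mathcal D$, $h_k^{-1}E\Delta_{h_k}\varphi\to G(\cdot,D\varphi,D^2\varphi)$ locally uniformly.

**(H3)** For each $L$, uniformly in $\varphi,\psi\in\mathcal D_L$ and $x\in\mathbb R^n$,

$$E\big|\Delta_h(\varphi+\sqrt h\psi)(x)+\Delta_h(\varphi-\sqrt h\psi)(x)-2\Delta_h\varphi(x)\big|=o(h).$$

Theorem 3.3 will show that (H1) alone gives a function $Q$ with

$$\lim_{h\downarrow0}h^{-1}E\{\Delta_h\varphi(x)\Delta_h\psi(x')\}=Q(x,D\varphi(x);x',D\psi(x')).\tag{2.1}$$

**(H4)** The function $Q$ is $C^\infty$.

*Remark* 2.2. For Bellman flows, (H1) implies (H3). Indeed, $\varphi\mapsto h^{-1}E\Delta_h\varphi(x)$ is concave and bounded on each $\mathcal D_L$. It is therefore Lipschitz for $|\cdot|_3$ on each $\mathcal D_L$, uniformly in $h$ and $x$. The second difference in (H3) is nonpositive, so its $L^1$ norm is the absolute value of its mean, which is $O(h^{3/2})$.

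## 3. The noise of a monotone flow.

In this section only (H1) is assumed. We take $q\ge2$, and $C$ depends on $q$ and on an upper bound for $L$. The first lemma turns the Bellman principle into approximate additivity.

**LEMMA 3.1.** *Let $\varphi\in\mathcal D_L$, $0<\lambda\le1$, and $r\le s\le t\le r+1$. There is $\eta$ with $\|\eta\|_q\le C(s-r)/\lambda$ such that*

$$\Delta_{s,t}(\varphi-\lambda\rho_x)(x)-\eta\le\Delta_{r,t}\varphi(x)-\Delta_{r,s}\varphi(x)\le\Delta_{s,t}(\varphi+\lambda\rho_x)(x)+\eta.$$

*Proof.* Put $h=s-r$. By (H1),

$$|\Delta_{r,s}\varphi-\Delta_{r,s}\varphi(x)|\le2\xi\sqrt{h\rho_x}+\xi h\le\lambda\rho_x+\eta,\qquad\eta=(\xi^2/\lambda+\xi)h.$$

Thus $S_{r,s}\varphi$ lies between the functions $\varphi+\Delta_{r,s}\varphi(x)\pm(\lambda\rho_x+\eta)$. Apply $S_{s,t}$ and evaluate at $x$. □

Next we show that the fluctuations of order $\sqrt h$ depend only on the gradient.

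**LEMMA 3.2.** *If $\varphi,\psi\in\mathcal D_L$, $D\varphi(x)=D\psi(x)$, and $h\le1$, then $\|\Delta_h\varphi(x)-\Delta_h\psi(x)\|_q\le Ch$.*

*Proof.* Let $z(h,L)$ be the supremum of these norms. Up to an additive constant, $\psi$ lies between $\varphi-C\rho_x$ and $\varphi+C\rho_x$. Monotonicity gives

$$|\Delta_h\varphi(x)-\Delta_h\psi(x)|\le\Delta_h(\varphi+C\rho_x)(x)-\Delta_h(\varphi-C\rho_x)(x).$$

The right side has mean $O(h)$ and $L^{2q}$ norm $O(\sqrt h)$. By interpolation,

$$z(h,L)\le Ch^{1/2+2\nu},\qquad\nu=1/(8q-4).\tag{3.1}$$

To improve the exponent, split $[0,h]$ into $K$ equal intervals $I_i$ and apply Lemma 3.1 successively with $r=0$. Up to an error of norm at most $CKh/\lambda$, the variable $\Delta_h\varphi(x)-\Delta_h\psi(x)$ lies between the two sums

$$\sum_{i=1}^K\big[\Delta_{I_i}(\varphi\pm\lambda\rho_x)(x)-\Delta_{I_i}(\psi\mp\lambda\rho_x)(x)\big].$$

Their terms are independent and have means $O(h/K)$. The Burkholder inequality yields

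$$z(h,L)\le c_q\sqrt K\,z(h/K,L+\lambda|\rho|_3)+CKh/\lambda,$$

where $c_q$ depends only on $q$. Fix $K\ge2$ with $c_q\le K^\nu$, and iterate $J$ times, using $\lambda=j^{-2}$ at step $j$. We obtain

$$z(h,L)\le K^{J(1/2+\nu)}z(hK^{-J},L+2|\rho|_3)+CKh\sum_{j\ge1}j^2K^{(j-1)(\nu-1/2)}.$$

The series converges, and by (3.1) the first term vanishes as $J\to\infty$. □

**THEOREM 3.3.** *Let $S$ be a monotone flow satisfying* (H1). *There is a field $\mathcal H_t(x,p)$, any finitely many components of which form a centered $\{\mathcal F_t\}$-Brownian motion, such that for $\varphi\in\mathcal D_L$ and $t-s\le1$,*

$$\|\Delta_{s,t}\varphi(x)-(\mathcal H_t-\mathcal H_s)(x,D\varphi(x))\|_q\le C(t-s).\tag{3.2}$$

*Its increments over an interval are determined by the flow on that interval, and* (2.1) *holds with $Q$ the covariance of $\mathcal H_1$. If $S$ is a Bellman flow, then $p\mapsto\mathcal H_t(x,p)\in L^2(\Omega)$ is affine.*

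*Proof.* Let $J_{s,t}=\Delta_{s,t}\varphi(x)-E\Delta_{s,t}\varphi(x)$. The defect $J_{r,t}-J_{r,s}-J_{s,t}$ is centered and independent of $\mathcal F_r$. By Lemma 3.1 with $\lambda=1$ and Lemma 3.2, its $L^q$ norm is at most $C(t-r)$.

Under these two conditions, Lê's stochastic sewing lemma [16, Theorem 2.1] states that the Riemann sums of $J$ converge in $L^q$ to an adapted process whose increments differ from $J_{s,t}$ by at most $C(t-s)$ in $L^q$. For two functions with the same gradient at $x$, the Riemann sums differ by a sum of independent centered terms, which tends to zero by Lemma 3.2. The limit thus depends only on $(x,D\varphi(x))$. This defines $\mathcal H$ and proves (3.2).

Finitely many components have centered, stationary, independent increments with fourth moments $O(|t-s|^2)$. They therefore have a continuous version, which is a Brownian motion. Now (2.1) follows from (3.2).

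Let $S$ be concave and $0<\lambda<1$. The variable

$$\Delta_h(\lambda\varphi+(1-\lambda)\psi)(x)-\lambda\Delta_h\varphi(x)-(1-\lambda)\Delta_h\psi(x)$$

is nonnegative and has mean $O(h)$. By (3.2), the Brownian motion

$$\mathcal H_h(x,\lambda p+(1-\lambda)p')-\lambda\mathcal H_h(x,p)-(1-\lambda)\mathcal H_h(x,p')$$

has $L^1$ norm $O(h)$, so it vanishes. □

Now assume (H4). Expanding $\mathcal H_1(x,p)$ in an orthonormal basis of the Gaussian space spanned by these variables gives

$$\mathcal H_t(x,p)=\sum_jH_j(x,p)B^j_t.$$

The $B^j$ are finitely or countably many independent standard Brownian motions, and $(H_j)_j$ is a smooth $\ell^2$-valued function. For $A\in\mathbb S^n$ define

$$c_{ij}(x,p,A)=D_pH_j\cdot(D_xH_i+AD_pH_i),\qquad I=\tfrac12\sum_jc_{jj},\qquad F=G-I.\tag{3.3}$$

Here $I$ is the Itô–Stratonovich correction in (1.3).

## 4. Stochastic characteristics.

In this section and the next we assume (H1)–(H4). Since $H_j$ may be nonlinear in $p$, Kunita's characteristics [15, section 6.1] take the place of the Doss–Sussmann transformation used in [8].

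Fix a sequence of radial cutoffs in $C_c^\infty(\mathbb R^{2n})$ that equal $1$ on balls exhausting the space. For one of them, $\chi$, put $\bar H_j=\chi H_j$. Let $\Gamma_{s,t}=(\mathsf X,\mathsf P,\mathsf Z)_{s,t}(x,p)$ solve

$$d\mathsf X=-\sum_jD_p\bar H_j\circ dB^j,\quad d\mathsf P=\sum_jD_x\bar H_j\circ dB^j,\quad d\mathsf Z=\sum_j(\bar H_j-\mathsf P\cdot D_p\bar H_j)\circ dB^j,$$

with coefficients evaluated at $(\mathsf X,\mathsf P)$ and $\Gamma_{s,s}=(x,p,0)$.

We use the following standard facts [15, Chapters 4 and 6]. The pair $(\mathsf X,\mathsf P)$ is a flow of smooth diffeomorphisms. By composition and inversion, $\Gamma_{s,t}$ is defined for all $s,t\ge0$ outside one null set, and it is continuous in $(s,t)$ together with its derivatives. As forms in $(x,p)$,

$$d\mathsf Z=\mathsf P\cdot d\mathsf X-p\cdot dx.\tag{4.1}$$

Let $N_{s,t}$ be the supremum of $|\Gamma_{s,r}-\Gamma_{s,s}|_5$ over $r$ between $s$ and $t$. The coefficients have compact support, so the usual moment estimates and Sobolev embedding give $\|N_{t,t+h}\|_q\le C\sqrt h$ for $h\le1$.

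**LEMMA 4.1.** *For each $L$ there are $\delta(L)\in(0,1]$ and $c(L)$, independent of $\chi$, with the following properties. Let $k\in\{2,3\}$, $\varphi\in\mathcal D$, and $|D\varphi|_k\le L$.*

(i) *If $N_{s,t}\le\delta(L)$, then $Y=\mathsf X_{s,t}(\cdot,D\varphi)$ is a diffeomorphism with $|DY-\mathrm{Id}|\le\frac12$. The function $\mathcal T_{s,t}\varphi=(\varphi+\mathsf Z_{s,t}(\cdot,D\varphi))\circ Y^{-1}$ belongs to $\mathcal D$, and*

$$|\mathcal T_{s,t}\varphi-\varphi|_k\le c(L)N_{s,t}\le1,\qquad|D\mathcal T_{s,t}\varphi|_k\le c(L),\tag{4.2}$$

$$\tfrac{d}{d\lambda}\big|_{\lambda=0}\mathcal T_{s,t}(\varphi+\lambda\psi)=\psi\circ Y^{-1},\qquad\psi\in\mathcal D.\tag{4.3}$$

*Moreover, $\mathcal T_{r,t}\mathcal T_{s,r}=\mathcal T_{s,t}$ whenever both sides are defined.*

(ii) *Let $\mathcal T^*_{t,h}\varphi$ be $\mathcal T_{t,t+h}\varphi$, stopped when $N_{t,\cdot}$ reaches $\delta(L)$. Suppose that $\chi=1$ near $\mathbb B_{R+1}\times\mathbb B_{L+1}$. Then on $\mathbb B_{R+1}$,*

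$$\mathcal T^*_{t,h}\varphi-\varphi=\sum_jH_j\,(B^j_{t+h}-B^j_t)+hI+\sum_{i,j}c_{ij}\int_t^{t+h}(B^i_r-B^i_t)dB^j_r+O(h^{3/2}).\tag{4.4}$$

*The coefficients are evaluated at $(x,D\varphi(x),D^2\varphi(x))$, and the error is in every $L^q$, uniformly in $\varphi$ and $x$.*

*Proof.* (i) We have $|Y-\mathrm{id}|_k\le CN_{s,t}$, and (4.1) gives $(D\mathcal T_{s,t}\varphi)\circ Y=\mathsf P_{s,t}(\cdot,D\varphi)$. The chain rule then yields (4.2), and the flow property is inherited from $\Gamma$. For (4.3), differentiate the identity $\mathcal T_{s,t}\varphi\circ Y=\varphi+\mathsf Z_{s,t}(\cdot,D\varphi)$ in the direction $\psi$. The terms containing $D\psi$ cancel by (4.1).

(ii) Stopping occurs before $t+h$ with probability $O(h^q)$ for every $q$. Until then, $\Phi_r=\mathcal T_{t,r}\varphi$ is a classical solution of

$$d\Phi=\sum_jH_j(x,D\Phi)dB^j+I(x,D\Phi,D^2\Phi)dr$$

on $\mathbb B_{R+1}$ [15, section 6.1]. Differentiating in $x$ and using (4.2), we find that

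$$D\Phi_r-D\varphi=\sum_i(D_xH_i+D^2\varphi\,D_pH_i)(B^i_r-B^i_t)+O(h)$$

in $L^q$. Substitution in the equation for $\Phi$ gives (4.4). □

We compare the two flows through the *one-step error*

$$e_{t,h}[\varphi]=S_{t,t+h}\varphi-\mathcal T^*_{t,h}\varphi.$$

It is independent of $\mathcal F_t$, and its law does not depend on $t$.

**LEMMA 4.2.** *Let $\chi$ be as in Lemma* 4.1(ii), *$\varphi\in\mathcal D$, $|\varphi|_4\le L$, and $x,x'\in\mathbb B_{R+1}$. Then $e=e_{t,h}[\varphi]$ has the following properties, with $C$ independent of $\varphi,x,t,h$.*

(a) *$\|e(x)\|_q\le Ch$.*

(b) *$|e(x)-e(x')|\le\xi(\sqrt h|x-x'|+h\varepsilon_L(h))$ for all $x,x'$, where $\|\xi\|_q\le C$.*

(c) *Along $h=h_k$, $h^{-1}Ee\to F(\cdot,D\varphi,D^2\varphi)$ uniformly on $\mathbb B_{R+1}$.*

(d) *For each $\Lambda$, $E|e_{t,h}[\varphi'](x)-e(x)|=o(h)$, uniformly in $x$, $\varphi$, and $\varphi'\in\mathcal D$ with $|\varphi'|_4\le L$ and $|\varphi'-\varphi|_3\le\Lambda\sqrt h$.*

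*Proof.* Part (a) follows from (3.2) and (4.4), part (b) from (H1) and (4.2), and part (c) from (H2) and (4.4).

For (d), the terms of (4.4) containing $I$ and $c_{ij}$ change by $O(h^{3/2})$ when $\varphi$ is replaced by $\varphi'$. It remains to treat

$$r[\varphi]=\Delta_h\varphi(x)-\mathcal H_h(x,D\varphi(x)).$$

Fix $J$ and put $r_i=r[\varphi+i(\varphi'-\varphi)]$ for $0\le i\le J$. For small $h$ all these functions lie in $\mathcal D_{L+1}$, so $\|r_i\|_1\le Ch$ with $C$ independent of $J$. By (H3) and the smoothness of $(H_j)$, the second differences of $(r_i)$ are $o(h)$ in $L^1$. Hence $r_1-r_0=(r_J-r_0)/J+o(h)$, and $\limsup h^{-1}\|r_1-r_0\|_1\le2C/J$ uniformly. Let $J\to\infty$. □

## 5. Properties of the tilted maximum.

Let $u$ be a trajectory. Fix $s\ge0$, positive integers $M,R,L$, and $\varphi\in\mathcal D$ such that

$$|\varphi|_4\le L-1,\qquad\varphi(x)\ge\varphi(0)+2M+5\quad\text{for }|x|\ge R.\tag{5.1}$$

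Choose $\zeta\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ with $\zeta(x)=x$ on $\mathbb B_{R+2}$. Choose a closed ball $O\subset\mathbb B_1$ about $0$ on which $|y\cdot\zeta|_4\le1$. For $y\in O$ put

$$\Phi^y_t=\mathcal T_{s,t}(\varphi-y\cdot\zeta).$$

Let $Y^y_t$ be the corresponding diffeomorphism and $a^y_t$ its inverse. By (4.2), $|\Phi^y_t|_4\le L':=L+1+c(L)$. We take $\chi$ and $e_{t,h}$ as in Lemma 4.2 for the pair $(R,L')$.

Choose $\delta_0\le\delta(L)$, depending only on $R$ and $L$, so small that $N_{s,t}\le\delta_0$ implies both $|D_ya^y_t|\le1$ and $N_{r,t}<\delta(L')$ for $s\le r\le t$. Define the decreasing events

$$\Omega_t=\Big\{N_{s,t}\le\delta_0,\ \sup_{[s,t]\times\mathbb R^n}|u|\le M\Big\}\in\mathcal F_t,\qquad s\le t\le s+1.$$

Let $\tau$ be the supremum of the times at which $\Omega_t$ occurs, with $\tau=s$ if there are none. On $\Omega_t$ set

$$f(t,y,x)=u(t,x)-\Phi^y_t(x)+\tfrac12|y|^2,\qquad w(t,y)=\max_{x\in\mathbb R^n}f(t,y,x).$$

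Since $|\Phi^y_t-\varphi|\le2$, condition (5.1) places all maximizers in $\mathbb B_R$. In particular $w$ is continuous. For $x\in\mathbb B_R$, (4.3) gives

$$D_yf(t,y,x)=a^y_t(x)+y.\tag{5.2}$$

Thus $f(t,\cdot,x)$ and $w(t,\cdot)$ are convex. If $x$ is a maximizer, (5.2) is a subgradient of $w(t,\cdot)$ at $y$.

Apply $S_{t,t+h}$ to the inequality $u(t,\cdot)\le\Phi^y_t+w(t,y)-\frac12|y|^2$. By the Bellman principle, a.s. on $\Omega_{t+h}$,

$$f(t+h,y,x)\le w(t,y)+e_{t,h}[\Phi^y_t](x)\qquad\text{for all }y,x.\tag{5.3}$$

We have no bound of order $h$ for the supremum of the last term over $x$. The next lemma shows that, after integration in $y$, the pointwise bound is enough.

**LEMMA 5.1.** *For $s\le t<t+h\le s+1$,*

$$E\Big\{\mathbf 1_{\Omega_{t+h}}\int_O\big[(w(t+h,y)-w(t,y))^+\big]^2dy\Big\}\le Ch^2.$$

*Proof.* Let $\{v_i\}$ be a $\sqrt h$-net of $\mathbb B_{R+3}$ with at most $Ch^{-n/2}$ points. On $\Omega_t$, let $y_i$ minimize $w(t,y)+\frac12|y-v_i|^2$ over $O$, and put $z_i=v_i-y_i$. Then

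$$w(t,y_i)\le w(t,y)+z_i\cdot(y_i-y),\qquad y\in O.\tag{5.4}$$

Let $x_i$ be the point of $\mathbb B_R$ nearest to $Y^{y_i}_t(z_i-y_i)$. The points $y_i,z_i,x_i$ are $\mathcal F_t$-measurable. Put $e_i=e_{t,h}[\Phi^{y_i}_t]$, and let $\xi_i$ be its constant in Lemma 4.2(b).

Now work on $\Omega_{t+h}$ and fix $y$. Let $x$ maximize $f(t+h,y,\cdot)$, and put

$$z=a^y_{t+h}(x)+y,\qquad m=w(t+h,y)-w(t,y).$$

Choose $i$ with $|y+z-v_i|\le\sqrt h$. By convexity, (5.3), and (5.4),

$$w(t+h,y)+z\cdot(y_i-y)\le f(t+h,y_i,x)\le w(t,y)+z_i\cdot(y_i-y)+e_i(x).$$

Since $|(z-z_i)-(y_i-y)|\le\sqrt h$, it follows that

$$m+\tfrac12|y-y_i|^2\le e_i(x)+\tfrac12h.\tag{5.5}$$

Next, $x=Y^y_{t+h}(z-y)$ and $|Y^y_{t+h}-Y^y_t|\le N_{t,t+h}$. The map $(y,a)\mapsto Y^y_t(a)$ is uniformly Lipschitz. Therefore

$$|x-x_i|\le C\big(|y-y_i|+\sqrt h+N_{t,t+h}\big).$$

Using Lemma 4.2(b) and Young's inequality in (5.5), we get

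$$m+\tfrac14|y-y_i|^2\le h\Xi_i,\qquad\Xi_i=h^{-1}|e_i(x_i)|+C\big(1+\xi_i^2+h^{-1}N_{t,t+h}^2\big).$$

The variables $\Xi_i$ do not depend on $y$, and we have shown that

$$(m^+)^2\le\sum_ih^2\Xi_i^2\,\mathbf 1_{\{|y-y_i|^2\le4h\Xi_i\}}.$$

The integral in $y$ is at most $Ch^{2+n/2}\sum_i\Xi_i^{2+n/2}$. By Lemma 4.2(a) and (b), applied conditionally on $\mathcal F_t$, each moment of $\Xi_i\mathbf 1_{\Omega_t}$ is bounded uniformly in $i,t,h$. There are at most $Ch^{-n/2}$ terms, so the lemma follows. □

**LEMMA 5.2.** *Almost surely the following hold.*

(i) *For a.e. $y$, $w(\cdot,y)$ is differentiable a.e. on $(s,\tau)$, and $w(t,y)-w(s,y)\le\int_s^t\partial_rw(r,y)dr$ for $s\le t<\tau$.*

(ii) *For a.e. $(t,y)\in(s,\tau)\times O$, $w(t,\cdot)$ is differentiable at $y$, and all subgradients of $w(t+h,\cdot)$ at $y$ equal $D_yw(t,y)+o(\sqrt h)$ as $h\downarrow0$.*

*Proof.* (i) For $h=1/l$, $l\in\mathbb N$, let $t_i=s+ih$. On $[t_i,t_{i+1})\times O$ define

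$$v_h(t,y)=h^{-1}\big(w(t_{i+1},y)-w(t_i,y)\big)^+\mathbf 1_{\Omega_{t_{i+1}}}.$$

By Lemma 5.1 and Fatou's lemma, for a.e. $\omega$ some subsequence of $(v_h)$ is bounded in $L^2(dt\,dy)$. Let $v$ be a weak limit point. Summing increments and using the continuity of $w$, we obtain for a.e. $y$

$$w(t',y)-w(t,y)\le\int_t^{t'}v(r,y)dr,\qquad s\le t<t'<\tau.$$

So $w(\cdot,y)$ is the sum of an absolutely continuous function and a nonincreasing function. This proves (i).

(ii) Since $w$ is bounded, the same decomposition shows that its distributional time derivative is a finite signed measure $\mu$ on $(s,\tau)\times O$. Lebesgue measure is doubling for parabolic cylinders. Hence, for a.e. $(t,y)$, there is a number $d$ such that

$$|\mu-d\cdot\mathrm{Leb}|\big([t-r^2,t+r^2]\times(y+\mathbb B_r)\big)=o(r^{n+2}).$$

By Aleksandrov's theorem we may also assume that $w(t,\cdot)$ has a second order expansion at $y$. The convex functions

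$$b\mapsto h^{-1}\big[w(t+h,y+\sqrt h\,b)-w(t,y)-\sqrt h\,D_yw(t,y)\cdot b\big]$$

then converge in $L^1_{loc}$ to $d+\frac12D_y^2w(t,y)b\cdot b$. By convexity the convergence is locally uniform, and their subgradients at $b=0$ tend to $0$. □

We can now identify the derivative. Let $\bar F(t,y)$ be the largest value of $F(x,D\Phi^y_t(x),D^2\Phi^y_t(x))$ over the maximizers $x$ of $f(t,y,\cdot)$.

**LEMMA 5.3.** *Almost surely, $\partial_tw\le\bar F$ a.e. on $(s,\tau)\times O$.*

*Proof.* We need Lemma 5.2(ii) only for integer multiples of the $h_k$, so all the properties involved are jointly measurable in $(\omega,t,y)$. By Fubini's theorem it suffices to consider a deterministic pair $(t,y)$ at which, a.s. on $\{t<\tau\}$, the derivative $d=\partial_tw(t,y)$ exists and Lemma 5.2(ii) holds. We may assume $P\{\tau=t\}=0$, so that $\{t<\tau\}=\Omega_t$ a.s.

By (5.2), the maximizer $\hat x$ at $(t,y)$ is unique. Both $\hat x$ and $\psi=\Phi^y_t$ are $\mathcal F_t$-measurable, and so is $d$, because it is also a left derivative. We condition on $\mathcal F_t$, on the event $\Omega_t$, and treat all three as fixed. The symbols $o_P$ and $O_P$ refer to the conditional probability.

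*Step* 1: *the contact point follows a characteristic.* Let $x_h$ be any maximizer at $(t+h,y)$. By (5.2) and Lemma 5.2(ii), $a^y_{t+h}(x_h)=a^y_t(\hat x)+o(\sqrt h)$. Applying $Y^y_{t+h}$ gives

$$x_h=\mathsf X_{t,t+h}(\hat x,D\psi(\hat x))+o(\sqrt h)=\hat x+\beta_h+o_P(\sqrt h),\tag{5.6}$$

where

$$\beta_h=-\sum_jD_pH_j(\hat x,D\psi(\hat x))(B^j_{t+h}-B^j_t)$$

is a possibly degenerate Brownian motion in $\mathbb R^n$.

*Step* 2: *a later step of the flow.* Fix a positive integer $K$, let $h=h_k$, and apply (5.3) on $[t+Kh,t+(K+1)h]$. This gives

$$hd+o(h)\le e_{t+Kh,h}[\Phi^y_{t+Kh}](x_{(K+1)h}).$$

Put $e=e_{t+Kh,h}[\psi]$. By (4.2), $|\Phi^y_{t+Kh}-\psi|_3=O_P(\sqrt h)$. Lemma 4.2(d), applied conditionally on $\mathcal F_{t+Kh}$, shows that

$$\big(e_{t+Kh,h}[\Phi^y_{t+Kh}]-e\big)(\hat x+\sqrt h\,b)=o_P(h)$$

for each $b$. By Lemma 4.2(b) and a finite net, this holds locally uniformly in $b$. Using (5.6) and Lemma 4.2(b) again, we conclude that

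$$d\le h^{-1}e(\hat x+\beta_{Kh}+\beta')+o_P(1),\qquad\beta'=\beta_{(K+1)h}-\beta_{Kh}.\tag{5.7}$$

*Step* 3: *a Gaussian shift.* The increment $\beta'$ may be correlated with $e$, but the pair $(e,\beta')$ is independent of $\beta_{Kh}$. Choose coordinates on the subspace carrying $\beta$ in which $\beta$ is standard. Shifting the law of $\beta_{Kh}$ by a vector $b$ changes its density by at most $|b|/\sqrt{Kh}$ in $L^1$. For $b=\beta'$, this bound has mean at most $\sqrt{n/K}$.

Let $\Lambda>|d|$ and $\pi(r)=\max(-\Lambda,\min(r,\Lambda))$. Apply $\pi$ to (5.7) and take expectations, conditioning first on $(e,\beta')$. We obtain

$$d\le E\pi\big(h^{-1}e(\hat x+\beta_{Kh})\big)+\Lambda\sqrt{n/K}+o(1).$$

The point $\hat x+\beta_{Kh}$ is independent of $e$ and tends to $\hat x$. Since $\pi(r)\le r+r^2/\Lambda$, Lemma 4.2(a) and (c) give

$$d\le F(\hat x,D\psi(\hat x),D^2\psi(\hat x))+C/\Lambda+\Lambda\sqrt{n/K}.$$

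Let $K\to\infty$ and then $\Lambda\to\infty$. □

**THEOREM 5.4.** *Assume* (H1)–(H4), *and let $u$ be a trajectory. Outside one null set, for all rational $s\ge0$, all $M,R,L$, all $\varphi$ satisfying* (5.1), *and all $t\in[s,\tau)$,*

$$\max\big(u(t,\cdot)-\mathcal T_{s,t}\varphi\big)\le\max\big(u(s,\cdot)-\varphi\big)+\int_s^t\bar F(r,0)dr.\tag{5.8}$$

*Proof.* For fixed data, Lemmas 5.2 and 5.3 give $w(t,y)-w(s,y)\le\int_s^t\bar F(r,y)dr$ for a.e. $y$. The function $\bar F$ is bounded. It is upper semicontinuous in $y$, because limits of maximizers are maximizers. Letting $y\to0$ gives (5.8).

For the same reason, $\bar F(r,0)$ is upper semicontinuous in $\varphi$ for the norm $|\cdot|_4$. The set defined by (5.1) is separable for this norm, and $\tau$ does not depend on $\varphi$. Countably many null sets therefore suffice. □

## 6. Stochastic HJB equation.

### 6.1. The equation of a monotone flow.

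We use the pathwise notion of solution of Lions and Souganidis [20, 23]. As in [8], the test point need not be a stopping time. For $\psi\in\mathcal D$, the function $\Psi(t,x)=\mathcal T_{t_0,t}\psi(x)$ is defined for $t$ near $t_0$. Near $(t_0,x_0)$ it does not depend on the cutoff, provided that $\chi=1$ near $(x_0,D\psi(x_0))$.

**DEFINITION 6.1.** *A continuous random field $u$ is a* stochastic viscosity subsolution *of* (1.3) *if the following holds outside one null set. Whenever $t_0>0$, $\psi\in\mathcal D$, $\gamma\in C^1(\mathbb R)$, and $u-\Psi-\gamma(t)$ has a local maximum at $(t_0,x_0)$ relative to $\{t\le t_0\}$, one has*

$$\gamma'(t_0)\le F(x_0,D\psi(x_0),D^2\psi(x_0)).$$

*Supersolutions are defined with minima and the reverse inequality. A* solution *is both.*

The usual penalization by $\varepsilon/(t_0-t)$ shows that two-sided extrema give the same notion.

**THEOREM 6.2.** *Let $S$ be a monotone flow satisfying* (H1)–(H4), *and let $H_j$, $B^j$, and $F$ be as in section* 3. *Then every trajectory of $S$ is a stochastic viscosity solution of* (1.3). *Moreover, $F(x,p,A)\le F(x,p,A')$ whenever $A\le A'$.*

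*Proof.* The flow $g\mapsto-S_{s,t}(-g)$ satisfies the same assumptions, with coefficients $-H_j(x,-p)$ and $-F(x,-p,-A)$. For the first assertion it is therefore enough to prove the subsolution property.

Fix $\omega$ outside the null set of Theorem 5.4, and take $\psi,\gamma,t_0,x_0$ as in Definition 6.1. Normalize so that $u(t_0,x_0)=\psi(x_0)$ and $\gamma(t_0)=0$. Suppose that

$$\gamma'(t_0)>c>F(x_0,D\psi(x_0),D^2\psi(x_0)).$$

Let $M$ bound $|u|$ on $[0,t_0+1]\times\mathbb R^n$. Choose $\tilde\psi\in\mathcal D$ that equals $\psi+\lambda|x-x_0|^2$ near $x_0$, exceeds $u(t_0,\cdot)$ except at $x_0$, and satisfies (5.1) with a positive margin for some $R,L$. Take $\lambda>0$ so small that $F(x_0,D\tilde\psi(x_0),D^2\tilde\psi(x_0))<c$. Put $\tilde\Psi_t=\mathcal T_{t_0,t}\tilde\psi$.

Near $(t_0,x_0)$, the difference $\tilde\Psi-\Psi$ is convex in $x$. It vanishes, with its gradient, at $\mathsf X_{t_0,t}(x_0,D\psi(x_0))$, so it is nonnegative. Hence, in a neighborhood of $(t_0,x_0)$ and for $t\le t_0$,

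$$u-\tilde\Psi\le\gamma,\qquad F(x,D\tilde\Psi,D^2\tilde\Psi)<c.$$

For rational $s<t_0$ close to $t_0$, this neighborhood contains all maximizers of $u(t,\cdot)-\tilde\Psi_t$ for $s\le t\le t_0$. For such $s$ we can also arrange that $\varphi=\tilde\Psi_s$ satisfies (5.1), that $\tau>t_0$, and that $\gamma(s)<-c(t_0-s)$. Then (5.8) gives $0\le\gamma(s)+c(t_0-s)<0$, a contradiction.

To prove ellipticity we may assume $A<A'$, by continuity. Suppose that

$$F(x_0,p,A)>c>c'>F(x_0,p,A').$$

Take $g\in\mathcal D$ with gradient $p$ and Hessian $(A+A')/2$ at $x_0$, and let $u$ be its trajectory. Fix a nonexceptional $\omega$ and a bound $M$ for $|u|$ on $[0,1]\times\mathbb R^n$. Choose $\varphi^-\le g\le\varphi^+$ in $\mathcal D$, with equality only at $x_0$ and with Hessians $A$ and $A'$ there, such that $\varphi^+$ and $-\varphi^-$ satisfy (5.1). By (5.8) and its counterpart for $-u$, for small $t>0$,

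$$\mathcal T_{0,t}\varphi^-+ct\le u(t,\cdot)\le\mathcal T_{0,t}\varphi^++c't.$$

The two functions $\mathcal T_{0,t}\varphi^\pm$ agree at $\mathsf X_{0,t}(x_0,p)$. Hence $c\le c'$, again a contradiction. □

We next prove a converse.

**THEOREM 6.3.** *Let $B$ be a finite-dimensional Brownian motion. Let the $H_j$ be smooth, with $H_j(x,0)=0$ and with each derivative bounded on each set $\mathbb R^n\times\mathbb B_L$. Let $F$ be bounded and Lipschitz on each set $\mathbb R^n\times\{|p|+|A|\le L\}$. If all trajectories of a monotone flow solve* (1.3), *then the flow satisfies* (H1)–(H4), *with $G=F+I$ and $Q=\sum_jH_j\otimes H_j$.*

*Proof.* Cut off the $H_j$ in $p$ only. The characteristic vector fields are then in $C_b^\infty$. By the estimates for rough flows [12, Chapters 10 and 11], $N_{s,t}$ is at most a constant times the homogeneous rough path variation norm of $B$ on $[s,t]$, whenever that norm is at most $1$. Thus Lemma 4.1 holds uniformly on $\mathbb R^n$. With $N=N_{0,h}$ and $\delta$ small, we have $P\{N>\delta\}=O(h^q)$ and $\|N\mathbf 1_{\{N\le\delta\}}\|_q=O(\sqrt h)$ for all $q$.

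We use the following consequence of Definition 6.1. Suppose that $\max(u(t,\cdot)-\mathcal T_{s,t}\psi)$ is attained in a fixed ball during a time interval, and that $F\le c$ on the derivatives of $\mathcal T_{s,t}\psi$ at all maximizers. Then this maximum grows at rate at most $c$. Otherwise, testing with $\gamma(t)=c't$ for some $c'>c$ gives a contradiction.

Attainment can always be arranged by adding $\Lambda\rho((\cdot-x_0)/R)$ to $\psi$, with $\Lambda=\Lambda(\omega)$ large. By (4.3) this term disappears locally as $R\to\infty$, and its derivatives tend to zero uniformly. We omit it below. The same remarks apply to minima.

Let $\varphi\in\mathcal D_L$ and $u=S_{0,\cdot}\varphi$. Constants are fixed by $\mathcal T$. Comparison with them on successive short intervals gives $|u|\le L+C$ up to time $1$, so the event $\{N>\delta\}$ is negligible in all the required estimates. On its complement, comparison with $\varphi$ gives $|u(t,\cdot)-\mathcal T_{0,t}\varphi|\le Ch$ for $t\le h$.

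Now compare with $\varphi+\lambda\rho_{x_0}$, where $\lambda=h^{1/3}$. By (4.3), the difference $\mathcal T_{0,t}(\varphi+\lambda\rho_{x_0})(x)-\mathcal T_{0,t}\varphi(x)$ lies between the minimum and the maximum of $\lambda\rho_{x_0}$ on $x+\mathbb B_N$. Every maximizer therefore satisfies $|x-x_0|\wedge1\le C(h^{1/3}+N)$. At such a point, by (4.2), $F$ is within $C(h^{1/3}+N)$ of $F(x_0,D\varphi(x_0),D^2\varphi(x_0))$. Arguing likewise from below, we obtain

$$\big|S_{0,h}\varphi-\mathcal T_{0,h}\varphi-hF(\cdot,D\varphi,D^2\varphi)\big|_0\le C\big(h^{4/3}+hN+h^{1/3}N^2\big)$$

on $\{N\le\delta\}$. The right side is $O(h^{4/3})$ in every $L^q$ on that event. Together with (4.2) and (4.4), this gives (H1) with $\varepsilon_L(h)=h^{1/3}$, and the stated formulas for $G$ and $Q$. The second difference in (H3) is $O(h^{4/3})$, because the $H_j$ are smooth and $F$, $I$, $c_{ij}$ are Lipschitz. □

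This theorem applies to the Lions–Souganidis flow of $du=H(Du)\circ dB$ for any smooth $H$ with $H(0)=0$. So nonlinear noise does occur when concavity is dropped.

### 6.2. The equation of a Bellman flow and the control problem.

For concave flows, Theorem 6.2 takes the following form.

**COROLLARY 6.4.** *Let $S$ be a Bellman flow satisfying* (H1), (H2), *and* (H4). *There are smooth $\theta_j,\kappa_j$ and a deterministic function $\ell$ with values in $(-\infty,\infty]$ such that every trajectory is a stochastic viscosity solution of*

$$du=\inf_{b\in\mathbb R^n,\ a\ge0}\Big\{\tfrac12\operatorname{tr}(aD^2u)+b\cdot Du+\ell(x,b,a)\Big\}dt+\sum_j\big(\theta_j(x)\cdot Du+\kappa_j(x)\big)\circ dB^j.$$

*Proof.* Theorem 6.2 applies by Remark 2.2. By Theorem 3.3 the $H_j$ are affine in $p$, so $I$ is affine in $(p,A)$. The function $G(x,\cdot,\cdot)$ is concave by (H2), and hence so is $F(x,\cdot,\cdot)$. Convex duality gives the infimum, and ellipticity restricts it to $a\ge0$. □

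Suppose in addition that $S$ is *positively homogeneous*, that is, $S_{s,t}(\lambda g)=\lambda S_{s,t}g$ for $\lambda\ge0$. This is the case in (1.2). Then $\kappa_j=0$, and

$$F(x,p,A)=\min_{(b,a)\in\mathcal K(x)}\{b\cdot p+\tfrac12\operatorname{tr}(aA)\}$$

for compact convex sets $\mathcal K(x)$. We can now rebuild the control problem from the flow.

**THEOREM 6.5.** *Let $S$ be a positively homogeneous Bellman flow satisfying* (H1), (H2), *and* (H4), *with finitely many fields $\theta_j\in C_b^\infty$. Assume one of the following.*

(a) *$|F(x,p,A)-F(x',p,A)|\le C|x-x'|(|p|+|A|)$, and $F$ is either uniformly elliptic or independent of $A$.*

(b) *$F=\min_{v\in U}\{b(x,v)\cdot p+\frac12\operatorname{tr}(\sigma\sigma^T(x,v)A)\}$, where $U$ is a compact metric space and $b,\sigma$ are bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $v$.*

*Then* (b) *holds. For every $T$ and $g\in BUC$, the field $S_{0,T-s}g(x)$ is a version of the value* (1.2) *of the system* (1.1), *with $\widehat B_s=B_T-B_{T-s}$ and an independent Brownian motion $W$ on an extension of $\Omega$.*

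*Proof.* Assume (a). The sets $\mathcal K(x)$ are uniformly bounded, by (H1) and the bounds on $\theta_j$. They are Lipschitz in $x$ for the Hausdorff distance. Such a family of compact convex sets is the image of a closed Euclidean ball $U$ under a bounded map $(b,a)(x,\cdot)$ that is Lipschitz in both variables [3, Chapter 9]. The matrices $a$ are either uniformly positive definite or zero, so $\sigma=a^{1/2}$ is Lipschitz. This gives (b).

Let $\eta_s$ be the flow of $d\eta=\sum_j\theta_j(\eta)\circ d\widehat B^j$. The test functions of Definition 6.1 are constant along the curves $s\mapsto(T-s,\eta_s(z))$. Test functions of the form $\psi(z)+\gamma(s)$ suffice in the usual parabolic definition. Theorem 6.2 therefore says that, for a.e. $\omega$, the function $u(T-s,\eta_s(z))$ is a bounded continuous viscosity solution of the transformed HJB equation [8, (7.1)], with terminal value $g\circ\eta_T$.

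By [8, Theorems 4.2 and 7.2], a continuous version of $V(s,\eta_s(z))$ solves the same problem; see also [11, sections 6–8] for the formulation with $\omega$ fixed. The derivatives of $\eta_s$ and of its inverse are bounded uniformly in $(s,z)$ [12, Chapter 11]. The transformed coefficients are thus bounded, continuous, and uniformly Lipschitz in $z$. The classical comparison principle for such HJB equations (see [9, 17]) shows that the two solutions coincide. □

In this situation the trajectories are functions of the Brownian motion extracted in section 3, and their law is determined by the two infinitesimal moments $G$ and $Q$. In the other direction, a problem (1.1)–(1.2) with coefficients as in (b) and finitely many $\theta_j\in C_b^\infty$ defines a positively homogeneous Bellman flow [8, 11]. That flow satisfies (H1)–(H4) by Theorem 6.3.

For general $F$ and $H_j$, Theorem 6.2 makes no uniqueness claim. We also do not know whether (H3) can be omitted for flows that are not concave.

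## 7. Appendix (a counterexample).

We show that Theorem 6.2 has no direct analogue for discrete schemes. Let $n=1$, let $\epsilon_1,\epsilon_2,\dots$ be independent symmetric signs, and define

$$S^h_kg(x)=\min\Big\{g(x),\ \tfrac12\big[g(x+\sqrt h)+g(x-\sqrt h)\big]\Big\}+h\,\epsilon_k\cos(\pi x/\sqrt h).$$

These operators are independent and identically distributed. They are monotone and concave, and they commute with constants. For $\varphi\in\mathcal D_L$, the function $S^h_k\varphi-\varphi$ is $O(h)$ and has Lipschitz constant $O(\sqrt h)$. Hence the one-step conditions (H1)–(H4) all hold, with

$$Q=0,\qquad G(x,p,A)=\min\{0,A/2\}.$$

The formal limit is $\partial_tu=\min\{0,\frac12u_{xx}\}$, whose bounded solution with initial value $0$ is $0$.

However, put $u_k=S^h_k\cdots S^h_10$. Induction gives

$$u_k(j\sqrt h)=-(k-1)h+(-1)^jh\,\epsilon_k,\qquad j\in\mathbb Z,\ k\ge1,$$

since each step selects the smaller of the two values taken on the lattice. Thus $u_{\lfloor t/h\rfloor}(0)\to-t$. The controller has turned centered fluctuations of order $h$ into a gain of order one. By Lemma 5.3, this cannot happen under (H1)–(H4) when one flow obeys the Bellman principle at all time scales.
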